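# The Memory Needed to Improve on Subbagging

Claude

*Autonomous unpublished manuscript*

## Abstract

Subbagging draws $m$ subsamples of size $k$ independently from $N$ records, keeps a few statistics, and discards the records. Overlap multiplies its variance by $1+1/\alpha$, where $\alpha=\lim mk/N$, although the distinct records it has read would support the smaller factor $1/(1-e^{-\alpha})$. We ask how much must be remembered to close any part of this gap. In every regular parametric model, no procedure with $o(N)$ bits of memory or communication improves on $1+1/\alpha$, even if it sees the record labels and is fully interactive. The reason is that, once such a procedure retains the subbagging estimator, the local log-likelihood of everything it retains is asymptotically a multiple of the subbagging loss of Li, Liang and Zou (2025). For one-pass procedures, $B$ bits add Fisher information of exactly the order carried by the $B$ records with the largest scores. If the score has no atom at zero, the gap closes completely if and only if the number of bits per record reaches the binary entropy of $\max(e^{-\alpha},1/2)$.

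*Keywords:* Communication Complexity, Fisher Information, Local Asymptotic Normality, Subsample Aggregation, Variance Inflation.

## 1 Introduction

A dataset that is too large to load can still be analyzed through random subsamples. Combining the results of several subsamples is called subbagging (Bühlmann and Yu, 2002). Zou et al. (2021) developed its estimation theory under memory constraints. Li, Liang and Zou (2025) extended it to variable selection by averaging the quadratic approximations of Wang and Leng (2007) into a subbagging loss, so that each subsample can be discarded after use. Both papers obtain the variance inflation $1+1/\alpha$, which comes from overlap between the subsamples.

Part of this inflation is avoidable in principle. In sampling with replacement, averaging the distinct units is better than averaging all draws (Basu, 1958; Raj and Khamis, 1958). The subsamples contain about $(1-e^{-\alpha})N$ distinct records, so counting each once gives an excess variance that decays exponentially in $\alpha$, rather than as $1/\alpha$. Doing so seems to require remembering which records have been read. Could a short sketch, or a few more rounds of communication, recover at least some of the gain?

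Three lines of research bear on this question. First, statistical lower bounds under memory or communication constraints, such as those of Steinhardt and Duchi (2015), Barnes et al. (2020) and Wu et al. (2026), concern independent observations, for which no double counting occurs. Second, counting distinct elements to accuracy $\sqrt N$ needs order $N$ bits, through the Gap-Hamming problem (Indyk and Woodruff, 2003; Chakrabarti and Regev, 2012). Hadar et al. (2019) and Girish et al. (2023) gave sharp quantitative forms of this two-party bound. An estimator, however, is not obliged to count duplicates. Third, Raz and Zhan (2020) and Dinur (2023) proved time–space lower bounds for computing Boolean functions from randomly drawn coordinates. Their sampling scheme is ours with $k=1$, but their bounds hold up to constant factors, and the quantity in question here is a constant factor. We know of no earlier efficiency bound for this scheme under a general memory constraint.

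In this article, we show that $1+1/\alpha$ is the exact efficiency bound for all procedures that use $o(N)$ bits. For one-pass procedures, we also find the order of the gain at every memory size from order $\log N$ to $N$, and the exact memory at which nothing is lost. The efficiency bound is obtained in two steps.

Step 1: We split the full sample score into the subbagging score, a sum over records that were never read, and inner products between earlier and later subsamples. Given the data, the two factors of each inner product are independent. A procedure with $o(N)$ bits therefore cannot predict these inner products.

Step 2: We apply Step 1 along a path of alternatives and integrate. This identifies the likelihood ratio of the retained information, to which classical efficiency theory applies.

Section 2 defines the competing procedures, and Section 3 states the results. Section 4 evaluates them numerically, and Section 5 concludes. The conditions are listed in the Appendix, and all proofs are in the supplementary material that follows it.

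## 2 Subbagging with Limited Memory

Let $z_1,\dots,z_N$ be independent with law $P_\beta$, where $\beta\in\mathbb R^p$, $p$ is fixed and $\beta_0$ is the true value. Let $s_1,\dots,s_m$ be independent uniform $k$-subsets of $\{1,\dots,N\}$, independent of the data. Write $c_i$ for the number of subsamples that contain $i$, and put

$$\rho=\frac kN,\qquad a=\frac{mk}{N},\qquad d=1-\rho+a,\qquad N_*=\frac{Na}{d}=\Big(\frac1N+\frac{1-\rho}{mk}\Big)^{-1}.$$

If $\rho\to0$ and $a\to\alpha$, then $N_*/N\to\kappa=\alpha/(1+\alpha)$.

Let $\mathcal L(\beta;z)$ be the negative log-likelihood. Let $\tilde\beta_\ell$ minimize its average over $s_\ell$, and let $H_\ell$ be the Hessian of that average at $\tilde\beta_\ell$. The subbagging loss and the regularized estimator of Li et al. (2025) are

$$\widetilde{\mathcal L}(\beta)=\frac1m\sum_{\ell=1}^m(\beta-\tilde\beta_\ell)^\top H_\ell(\beta-\tilde\beta_\ell),\qquad
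\hat\beta=\arg\min_\beta\Big\{\widetilde{\mathcal L}(\beta)+\lambda\sum_{j=1}^pw_j|\beta_j|\Big\}.$$

We write $\bar H=m^{-1}\sum_\ell H_\ell$, and we call $\bar\beta=\bar H^{-1}m^{-1}\sum_\ell H_\ell\tilde\beta_\ell$ the subbagging estimator.

A competitor sees the labelled subsamples $D_\ell=\{(i,z_i):i\in s_\ell\}$. It also has free use of an arbitrarily long random seed $U$, independent of the data and the subsamples.

**Definition 1.** A *sequential rule with $B$ bits* starts from a fixed $M_0$ and computes each state $M_\ell\in\{0,1\}^B$ as a measurable function of $(\ell,M_{\ell-1},D_\ell,U)$. Its output is $Y=(M_m,U)$.

Only the state carried between subsamples is charged. Computation on a loaded subsample is unrestricted. The next definition also covers parallel and iterative methods.

**Definition 2.** Let $M$ be a function of $(D_1,\dots,D_m,U)$. The rule with output $Y=(M,U)$ has *width $B$* if the following holds for every $\ell<m$. Two parties who know $U$, and hold $(D_1,\dots,D_\ell)$ and $(D_{\ell+1},\dots,D_m)$ respectively, can exchange at most $B$ bits, in any number of rounds, so that these bits and $U$ determine $M$.

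A sequential rule with $B$ bits has width $2B$, and $R$ sweeps through the same subsamples give width $2RB$. If $m$ workers hold one subsample each and broadcast $B$ bits in total, their whole conversation has width $B$. Subbagging needs only finitely many running sums, or $O(\log N)$ bits after rounding. Even the full list of rounded pairs $(\tilde\beta_\ell,H_\ell)$ has width $o(N)$ when $k/\log N\to\infty$.

The sampling scheme is held fixed throughout. An analyst who can choose the labels, as in Politis (2021), or regenerate past labels from a stored seed, faces a different problem.

## 3 Theoretical Results

### 3.1 Asymptotic Theory for Sublinear Memory

Let $g$ be the score at $\beta_0$ and $V$ the Fisher information matrix. Define

$$\Delta_N=\frac1{d\sqrt N}\sum_{i=1}^Nc_i\,g(z_i).$$

A subscript $h$ refers to sampling under $\beta_0+h/\sqrt N$. For an output $Y$, let $\mathrm{LR}_h(Y)$ be the likelihood ratio of its law under $h$ to its law under $h=0$. Stochastic orders are taken under $\beta_0$.

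**Theorem 1.** *Assume Conditions (C1)–(C2) in the Appendix, and let $Y$ be the output of a rule of width $o(N)$.*

*(1) (Local Asymptotic Normality) By appending $O(\log N)$ bits, $Y$ can be extended to an output $Y^+$ such that, for every $h\in\mathbb R^p$,*

$$\log \mathrm{LR}_h(Y^+)=h^\top\Delta_N-\frac\kappa2h^\top Vh+o_P(1),\qquad \Delta_N\xrightarrow{d}\mathcal N(0,\kappa V).$$

*(2) (The Subbagging Loss as a Likelihood) If (C3) also holds and $Y$ determines $\bar\beta$ up to $o_P(N^{-1/2})$, then*

$$-2\log \mathrm{LR}_h(Y)=N_*\big\{\widetilde{\mathcal L}(\beta_0+h/\sqrt N)-\widetilde{\mathcal L}(\beta_0)\big\}+o_P(1).$$

The leading terms do not depend on the rule. Thus $\bar\beta$ is locally asymptotically sufficient for whatever else is stored with it in $o(N)$ bits.

For the consequences, let $\mathcal M_T$ be the support of $\beta_0$, and let a superscript $(\mathcal M_T)$ extract a subvector or principal submatrix. A loss $\omega\ge0$ is called bowl-shaped if its sublevel sets are closed, convex and symmetric.

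**Corollary 1.** *Assume (C1)–(C2). Let the estimator $\check\beta$ and the selected model $\widehat{\mathcal M}$ be functions of the output of a rule of width $o(N)$.*

*(1) (Estimation) For every bowl-shaped $\omega$, with $G\sim\mathcal N\{0,(1+1/\alpha)V^{-1}\}$,*

$$\sup_{I\subset\mathbb R^p\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in I}\ \mathrm E_h\,\omega\big\{\sqrt N(\check\beta-\beta_0)-h\big\}\ \ge\ \mathrm E\,\omega(G).$$

*Under (C3), $\bar\beta$ attains this bound for bounded continuous $\omega$.*

*(2) (Selection) Let $\beta_{0,j}=0$ and $0<\gamma<1$. If $\limsup\mathrm P_h(j\in\widehat{\mathcal M})\le\gamma$ whenever $h_j=0$, then for all $h$,*

$$\limsup_{N\to\infty}\mathrm P_h(j\in\widehat{\mathcal M})\le\Phi\Big[\Phi^{-1}(\gamma)+|h_j|\big\{(1+1/\alpha)(V^{-1})_{jj}\big\}^{-1/2}\Big].$$

*(3) (Oracle Bound) If $\mathcal M_T$ is known, (1) holds in that submodel with covariance $(1+1/\alpha)(V^{(\mathcal M_T)})^{-1}$. This is also the limiting covariance of $\sqrt N(\hat\beta-\beta_0)^{(\mathcal M_T)}$, provided that (C3) holds, $\sqrt N\max_{j\in\mathcal M_T}\lambda w_j\to0$ and $\sqrt N\min_{j\notin\mathcal M_T}\lambda w_j\to\infty$ in probability.*

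Theorem 1(3) of Li et al. (2025) displays $(V^{-1})^{(\mathcal M_T)}$ in the likelihood case. The two matrices agree when $V$ is block diagonal with respect to $\mathcal M_T$, as in their simulations. In general, the calculation in Section S.2 gives the smaller matrix stated here.

**Remark 1.** The subbagging BIC of Li et al. (2025) multiplies $\widetilde{\mathcal L}$ by $k$, because its minimum is $O_P(1/k)$. That minimum cancels when models are compared, and Theorem 1 shows that the likelihood scale is $N_*$. It plays the role that $N$ plays for disjoint blocks in Zhu et al. (2021). Constraining $\beta_j$ to zero raises the minimum of $\widetilde{\mathcal L}$ by $\bar\beta_j^2/(\bar H^{-1})_{jj}$. Against a penalty of $\log N$, the two scales therefore give thresholds of order $(\log N/k)^{1/2}$ and $(\log N/N_*)^{1/2}$.

### 3.2 The Value of Additional Memory

Fix a direction $v\ne0$, and put $f=v^\top g$, $\sigma^2=\mathrm Ef^2$ and $S=\sum_if(z_i)$. The Fisher information of an output $Y$ in this direction is $J(Y)=\mathrm E\{\mathrm E(S\mid Y)^2\}$. Let $J_N(B)$ be its supremum over sequential rules with $B$ bits, which may depend on $\beta_0$ and $v$. Define

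$$\Gamma_N(B)=N\sup\big\{\mathrm E(f^2\psi):\ 0\le\psi(z)\le1,\ \mathrm E\psi\le B/N\big\}.$$

This is the expected sum of squared scores over the top fraction $B/N$ of the population.

**Theorem 2.** *Assume (C2).*

*(1) (Information Inequality) For all $N$, $m$, $B$ and $k\le N/2$,*

$$J_N(B)\le N_*\sigma^2+e^{3a}\,\Gamma_N(B).$$

*(2) (Sharpness) Assume also (C1) and $\mathrm Ef^4<\infty$. There are $c,C>0$, depending only on $\alpha$, such that for all large $N$ and all $C\log N\le B\le N$,*

$$J_N(B)\ge N_*\sigma^2+c\,\Gamma_N(B).$$

The gain over $N_*\sigma^2$ thus has order $B$ for bounded scores and $B\log(eN/B)$ for Gaussian scores. It has order $B\log^2(eN/B)$ in linear regression with centered Gaussian covariates and Gaussian errors. Since $\Gamma_N(B)\ge B\sigma^2$, the condition $o(N)$ in Theorem 1 cannot be relaxed to $bN$ for any $b>0$.

Even unlimited memory retains only $N\{1-(1-\rho)^m\}\sigma^2$, the information in the distinct records. The next result locates the memory at which this ceiling is reached. Let $\mathrm H_2$ denote binary entropy in bits, and put

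$$b^*(\alpha)=\mathrm H_2\big\{\max(e^{-\alpha},1/2)\big\}.$$

**Theorem 3.** *Assume (C1)–(C2), $\mathrm P(f=0)=0$ and $B/N\to b$. If $b\ge b^*(\alpha)$, then $J_N(B)/N\to(1-e^{-\alpha})\sigma^2$. If $b<b^*(\alpha)$, then $\limsup J_N(B)/N<(1-e^{-\alpha})\sigma^2$.*

In particular, for $\alpha\ge\log2$, full efficiency for a single coefficient costs exactly one bit per record, the size of a complete table of visited labels.

## 4 Numerical Illustration

Table 1 evaluates the formulas above and involves no simulation. Its first three columns use the values of $\alpha$ studied by Li et al. (2025).

**Table 1.** Optimal variance inflation and critical memory.

| $\alpha$ | 0.1 | 0.5 | 1 | 3 |
|---|---|---|---|---|
| Inflation with $o(N)$ bits | 11.00 | 3.00 | 2.00 | 1.33 |
| Inflation with unlimited memory | 10.51 | 2.54 | 1.58 | 1.05 |
| Critical bits per record | 0.453 | 0.967 | 1 | 1 |

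Their census analysis has $N=15{,}965{,}200$, $k=252{,}569$ and, in its larger setting, $m=30$. Then $N_*\approx5.19$ million, against about $6.07$ million distinct records read. The ratio $N_*/k$ is about $20.6$, so the thresholds in Remark 1 differ by a factor of about $4.5$. A table of visited labels would take only 2 MB, so removing duplicates is affordable at this size. The constraint binds for larger $N$, because the space needed for a subsample of size $N^{3/4}$ is eventually a negligible fraction of $N$ bits.

## 5 Conclusion

For independently drawn subsamples, subbagging is efficient among all procedures with sublinear memory or communication. Its loss function, scaled by $N_*$, is the local deviance of what these procedures retain. Three questions remain open. Between the two endpoints, we have determined the gain only up to constants. Those constants are far apart when $\alpha$ is large. Finally, Theorems 2 and 3 are proved for sequential rules, and their analogues for interactive rules may differ.

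## Appendix: Technical Conditions

(C1) As $N\to\infty$, $k/N\to0$ and $mk/N\to\alpha\in(0,\infty)$.

(C2) The model is differentiable in quadratic mean at the interior point $\beta_0$, with score $g$ and nonsingular $V=\mathrm E(gg^\top)$.

(C3) We have $k/\sqrt N\to\infty$. The parameter space is compact and convex, and $\beta_0$ uniquely minimizes $\mathrm E\mathcal L(\beta;z)$. The loss is three times continuously differentiable in $\beta$, with $\mathrm E\sup_\beta\|\nabla^j\mathcal L(\beta;z)\|^2<\infty$ for $j=1,2,3$. Moreover, $\nabla\mathcal L(\beta_0;z)=-g(z)$ and $\mathrm E\nabla^2\mathcal L(\beta_0;z)=V$.

Condition (C3) is essentially the setting of Li et al. (2025) for a likelihood loss. It is used only for statements about $\widetilde{\mathcal L}$, $\bar\beta$ and $\hat\beta$, so the other results allow $k=1$. In regression, the lower bounds hold even if the covariate law is known.

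## Supplementary Material

### S.1 Useful Lemmas

In this section, $f$ is any centered function with variance $\sigma^2$. Put $Z=(z_1,\dots,z_N)$, $f_i=f(z_i)$, $S=\sum_if_i$ and $A=\sum_ic_if_i$. Since $c_i$ is binomial, $\mathrm Ec_i=a$ and $\mathrm Ec_i^2=ad$. Hence

$$\mathrm E(SA/d)=\mathrm E(A/d)^2=N_*\sigma^2.\tag{S.1}$$

Permutation distributions, and independent unions of them, are negatively associated (Joag-Dev and Proschan, 1983). Suppose that each $G_i\ge0$ is a function of the indicators $1\{i\in s_\ell\}$, $\ell\le m$, and that the $G_i$ are all nondecreasing or all nonincreasing. It follows that

$$\mathrm E\prod_iG_i\le\prod_i\mathrm EG_i.\tag{S.2}$$

In particular, such variables have nonpositive covariances.

**Lemma 1.** *Let $T_1,\dots,T_n$ be sets of labels and let $0<r<1$. Define*

$$\xi_{ij}=\frac{1\{i\in T_j\}-r}{1-r},\qquad\Lambda_{ij}=\prod_{t\le j}(1-\xi_{it})=\frac{1\{i\notin T_1\cup\dots\cup T_j\}}{(1-r)^j}.$$

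*With $d'=1-r+nr$ and $A'=\sum_j\sum_{i\in T_j}f_i$,*

$$S=\frac{A'}{d'}+\frac{1-r}{d'}\Big(R_0+\sum_{j=2}^nR_j\Big),\qquad R_0=\sum_if_i\Lambda_{in},\qquad R_j=\sum_if_i(\Lambda_{i,j-1}-1)\xi_{ij}.$$

*Proof.* Telescoping gives $1-\Lambda_{in}=\sum_j\Lambda_{i,j-1}\xi_{ij}$, where $\Lambda_{i0}=1$. Therefore

$$\Lambda_{in}+\sum_j(\Lambda_{i,j-1}-1)\xi_{ij}=1-\sum_j\xi_{ij}=\frac{d'-\sum_j1\{i\in T_j\}}{1-r}.$$

Multiply by $(1-r)f_i/d'$ and sum over $i$. ∎

When the sets are independent with inclusion probability $r$, $\Lambda_{ij}$ is the likelihood ratio of a stream from which record $i$ is absent. Comparing with such a stream is in the spirit of the set-disjointness argument of Dinur (2023).

We use the following consequence of Theorem 1.2 of Girish et al. (2023). Let $x,y$ be independent and uniform on $\{\pm1\}^N$, and let $\chi(x,y)\in\{\pm1\}$ be computed by a deterministic two-party protocol with at most $B$ bits. Then $\sum_i|\mathrm E\{\chi(x,y)x_iy_i\}|\le C\sqrt B$ for an absolute constant $C$.

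**Lemma 2.** *Let two parties hold independent finitely valued inputs $X$ and $X'$. Suppose that each of the vectors $u(X),u'(X')\in[-1,1]^N$ has independent centered coordinates. If $\Pi$ is the transcript of a deterministic protocol with at most $B\ge1$ bits, then $\mathrm E|\mathrm E(u^\top u'\mid\Pi)|\le C\sqrt B$.*

*Proof.* Given the inputs, draw independent signs $x_i$ and $y_i$ with means $u_i$ and $u_i'$. For each sign vector $e$, we have $\mathrm P(x=e)=\mathrm E\prod_i\{(1+e_iu_i)/2\}=2^{-N}$. Hence $x$ and $y$ are independent and uniform, and $\mathrm E(x^\top y\mid X,X')=u^\top u'$.

Parties who are given $x$ and $y$ can privately draw $X$ and $X'$ from their conditional laws and run the protocol. Let them output the sign $\chi$ of $\mathrm E(u^\top u'\mid\Pi)$. Then $\mathrm E|\mathrm E(u^\top u'\mid\Pi)|=\mathrm E(\chi\,x^\top y)$. Fix the private randomness and apply the cited bound. ∎

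**Lemma 3.** *Assume (C1), $B_N\ge1$ and $K_N^2B_N/N\to0$, and fix $\sigma_0$. Then*

$$\mathrm E\big|\mathrm E(S-A/d\mid Y)\big|=o(\sqrt N),$$

*uniformly over the law of the records, over centered $f$ with $|f|\le K_N$ and $\sigma\le\sigma_0$, and over rules of width $B_N$.*

*Proof.* Fix $n$ so large that $r=\alpha/n+1/n^2<1$. Divide the subsamples into $n$ consecutive groups of nearly equal size, and let $O_j$ be the union of group $j$. Independently draw $\nu_j\sim\mathrm{Bin}(N,r)$. Form $T_j$ from $O_j$ by adding or deleting uniformly chosen labels until it has $\nu_j$ elements.

By symmetry, $T_j$ is uniform given its size, so the indicators $1\{i\in T_j\}$ are independent Bernoulli$(r)$ variables. Moreover, $|O_j|\le\lceil m/n\rceil k=\{\alpha/n+o(1)\}N$. The event $\mathcal E=\{O_j\subset T_j\text{ for all }j\}$ therefore has probability tending to one. We apply Lemma 1 to these sets and treat its three parts in turn.

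First, on $\mathcal E$ the sum $R_0$ involves only unread records. It then has mean zero given $U$, all the $D_\ell$ and all the $T_j$. Since the sets are independent of $Z$,

$$\mathrm E|\mathrm E(R_0\mid Y)|\le\mathrm E(|R_0|1_{\mathcal E^c})\le(1-r)^{-n}\sigma\sqrt N\,\mathrm P(\mathcal E^c)=o(\sqrt N).$$

Second, fix $j\ge2$ and condition on $(Z,U)$. Give one party the subsamples and sets $T_t$ of the groups $t<j$, and give the other party the rest. These inputs are independent. Each of the vectors $(\Lambda_{i,j-1}-1)_i$ and $(f_i\xi_{ij})_i$ has independent centered coordinates, bounded by $(1-r)^{-n}$ and $K_N/(1-r)$ respectively. Definition 2, Lemma 2 and Jensen's inequality give

$$\mathrm E|\mathrm E(R_j\mid Y)|\le C(1-r)^{-n-1}K_N\sqrt{B_N}=o(\sqrt N).$$

Third, we compare $A'/d'$ with $A/d$. Let $c_{1j}$ count the appearances of label 1 in group $j$, and put $e_j=c_{1j}-1\{1\in T_j\}$. The $e_j$ are independent, and $\mathrm Ee_j\to-n^{-2}$. On $\mathcal E$ we have $c_{1j}1\{1\in T_j\}=c_{1j}$, so

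$$\mathrm Ee_j^2=\mathrm Ec_{1j}^2-2\mathrm Ec_{1j}+r+o(1)\to(\alpha^2+1)/n^2.$$

Thus $\mathrm E(A-A')^2=N\sigma^2\mathrm E(\sum_je_j)^2\le N\sigma^2\{(\alpha^2+2)/n+o(1)\}$. Also $d,d'\ge1$ and $d'-d\to1/n-r$. With (S.1), this yields

$$\limsup_{N\to\infty}N^{-1/2}\,\mathrm E|A/d-A'/d'|\le C_\alpha\sigma_0n^{-1/2}.$$

Combine the three bounds and let $n\to\infty$. ∎

**Lemma 4.** *Under (C1)–(C3), $\bar H\to V$ in probability and $\sqrt N\,\bar H(\bar\beta-\beta_0)=(d/a)\Delta_N+o_P(1)$.*

*Proof.* Put $e(z)=\sum_{j=1}^3\sup_\beta\|\nabla^j\mathcal L(\beta;z)\|$. Let $\bar e$, $\bar g$ and $\mathcal L_1$ be the averages of $e$, $g$ and $\mathcal L$ over $s_1$. For a small fixed $\delta$, let $\mathcal E$ be the event that

$$\bar e\le\mathrm Ee+1,\qquad\|\nabla^2\mathcal L_1(\beta_0)-V\|\le\delta,\qquad\|\tilde\beta_1-\beta_0\|\le\delta.$$

Chebyshev's inequality gives $\mathrm P(\mathcal E^c)=O(1/k)$. For the third requirement, note that the first makes $\mathcal L_1$ Lipschitz with a fixed constant. It is then enough to control $\mathcal L_1(\beta)-\mathcal L_1(\beta_0)$ on a fixed finite net.

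On $\mathcal E$, we have $\nabla^2\mathcal L_1\succeq V/2$ within distance $\delta$ of $\beta_0$. Hence $\|\tilde\beta_1-\beta_0\|\le C\|\bar g\|$, and Taylor expansion about the stationary point $\tilde\beta_1$ gives

$$\|H_1(\tilde\beta_1-\beta_0)-\bar g\|\le C\|\bar g\|^2,\qquad\|H_1-V\|\le\|\nabla^2\mathcal L_1(\beta_0)-V\|+C\|\bar g\|.$$

Off $\mathcal E$, both left sides are at most $C(1+\bar e)$, and

$$\mathrm E(\bar e1_{\mathcal E^c})\le\mathrm Ee\cdot\mathrm P(\mathcal E^c)+\{\mathrm{Var}(\bar e)\mathrm P(\mathcal E^c)\}^{1/2}=O(1/k).$$

The two left sides thus have expectations $O(1/k)$ and $o(1)$. Average over the subsamples and use $\sqrt N/k\to0$. ∎

### S.2 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1(1).* For each $\ell$, clip the coordinates of $\sum_{i\in s_\ell}g(z_i)$ to $[-N^2,N^2]$ and round them to multiples of $1/N$. Sum over $\ell$ and divide by $d\sqrt N$ to obtain $\Delta_N^+$. The output $Y^+=(Y,\Delta_N^+)$ has width $B^+=o(N)$, since partial sums cost $O(\log N)$ bits. Under any law of the records that is bounded by $2P_{\beta_0}$,

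$$\mathrm E\|\Delta_N^+-\Delta_N\|\le CN^{-1/2}m(N^{-1}+k^2N^{-2})=O(N^{-1/2}).\tag{S.3}$$

By (S.2) and $\mathrm Ec_i^4=O(1)$, we have $N^{-1}\sum_ic_i^2\to\alpha(1+\alpha)$ and $\max_ic_i^2/N\to0$ in probability. The Lindeberg theorem, applied given the subsamples, shows that $\Delta_N\xrightarrow{d}\mathcal N(0,\kappa V)$.

Fix $h$, and choose $K\to\infty$ with $K^2B^+/N\to0$. Let $\varphi$ be $h^\top g$, clipped at $\pm K/2$ and then centered. Then $|\varphi|\le K=o(\sqrt N)$ and $\varphi\to h^\top g$ in $L^2$. For $0\le t\le1$, define

$$dP^t=(1+t\varphi/\sqrt N)\,dP_{\beta_0},$$

and write $\mathrm E^t$ for expectation when the records have this law. In $L^2(P_{\beta_0})$,

$$(1+\varphi/\sqrt N)^{1/2}=1+h^\top g/(2\sqrt N)+o(N^{-1/2}).$$

By (C2), the Hellinger distance between $P^1$ and $P_{\beta_0+h/\sqrt N}$ is $o(N^{-1/2})$. Their $N$-fold products therefore differ by $o(1)$ in total variation. It suffices to prove the expansion for $\log q_1$, where

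$$L_t=\prod_i\{1+t\varphi(z_i)/\sqrt N\},\qquad q_t=\mathrm E^0(L_t\mid Y^+).$$

The function $q_t$ is a polynomial in $t$, positive on $[0,1]$. With $\varphi_t=\varphi/(1+t\varphi/\sqrt N)$, Bayes' formula gives

$$\partial_t\log q_t=N^{-1/2}\,\mathrm E^t\Big\{\sum_i\varphi_t(z_i)\,\Big|\,Y^+\Big\}.$$

Under $P^t$, the function $\varphi_t$ is centered, is bounded by $2K$, and has bounded variance. By Lemma 3, we may replace $\sum_i\varphi_t(z_i)$ by $d^{-1}\sum_ic_i\varphi_t(z_i)$. This changes the right side by $o(1)$ in $L^1(P^t)$, uniformly in $t$.

Next, $\delta_t=\varphi_t-h^\top g$ satisfies $\mathrm E^t\delta_t=-tN^{-1/2}\mathrm E^0(\varphi\,h^\top g)$ and $\sup_t\mathrm E^t\delta_t^2\to0$. Since $\sum_ic_i=mk$ is not random, the variable $(d\sqrt N)^{-1}\sum_ic_i\delta_t(z_i)$ has mean $-t\kappa h^\top Vh+o(1)$ and variance $(a/d)\mathrm{Var}^t(\delta_t)=o(1)$. Together with (S.3), this proves that

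$$\epsilon_t=\partial_t\log q_t-h^\top\Delta_N^++t\kappa h^\top Vh\qquad\text{satisfies}\qquad\sup_t\mathrm E^t|\epsilon_t|\to0.$$

It remains to return to the law at $t=0$. Put $\underline L=\inf_tL_t$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives

$$\log\underline L\ge-\Big|N^{-1/2}\sum_i\varphi(z_i)\Big|-N^{-1}\sum_i\varphi(z_i)^2,$$

so $1/\underline L=O_P(1)$. Moreover, $\mathrm E^0(\underline L\int_0^1|\epsilon_t|\,dt)\le\int_0^1\mathrm E^t|\epsilon_t|\,dt\to0$. Hence $\int_0^1|\epsilon_t|\,dt=o_P(1)$. Integrating $\partial_t\log q_t$ from $q_0=1$ completes the proof. ∎

*Proof of Theorem 1(2).* Lemma 4 gives

$$\sqrt N(\bar\beta-\beta_0)=(\kappa V)^{-1}\Delta_N+o_P(1).\tag{S.4}$$

By part (1), $q_1=\chi(Y)+o_P(1)$ for some nonnegative function $\chi$. The variables $q_1$ are nonnegative, have mean one, and converge in law to a variable with mean one. They are therefore uniformly integrable. For each constant $C$, we have $\min(q_1,C)-\min\{\chi(Y),C\}\to0$ in $L^1$. It follows that $\mathrm E|q_1-\mathrm E(q_1\mid Y)|\to0$.

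Since $\mathrm E(q_1\mid Y)$ is the likelihood ratio of $Y$ under $P^1$, the expansion in part (1) holds for $Y$ itself. Finally,

$$N_*\{\widetilde{\mathcal L}(\beta_0+h/\sqrt N)-\widetilde{\mathcal L}(\beta_0)\}=\frac ad\big\{h^\top\bar Hh-2\sqrt N\,h^\top\bar H(\bar\beta-\beta_0)\big\}.$$

By Lemma 4, this equals $\kappa h^\top Vh-2h^\top\Delta_N+o_P(1)$. ∎

*Proof of Corollary 1.* In a locally asymptotically normal experiment, the local minimax risk for a bowl-shaped loss is at least the risk of a centered normal error with the inverse information as covariance (van der Vaart and Wellner, 1996, Theorem 3.11.5). Apply this to $Y^+$, whose information is $\kappa V$. Attainment follows from (S.4) and Le Cam's third lemma. This proves (1).

For (2), put $h'=h-h_jV^{-1}e_j/(V^{-1})_{jj}$, where $e_j$ is the $j$th unit vector. Then $h'_j=0$. Under $h'$, the log-likelihood ratio of $h$ to $h'$ based on $Y^+$ converges to $\mathcal N(-\tau^2/2,\tau^2)$, with $\tau^2=\kappa h_j^2/(V^{-1})_{jj}$. The Neyman–Pearson lemma bounds the limiting power by $\Phi\{\Phi^{-1}(\gamma)+\tau\}$.

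The bound in (3) is (1) applied to the submodel. Let $\beta^\circ$ minimize the penalized loss over vectors supported on $\mathcal M_T$. Its first-order conditions and Lemma 4 give

$$\sqrt N(\beta^\circ-\beta_0)^{(\mathcal M_T)}=\big(\kappa V^{(\mathcal M_T)}\big)^{-1}\Delta_N^{(\mathcal M_T)}+o_P(1).$$

The gradient $2\bar H(\beta^\circ-\bar\beta)$ is then $O_P(N^{-1/2})$. With probability tending to one, its coordinates outside $\mathcal M_T$ are smaller in absolute value than $\lambda w_j$, and strict convexity gives $\hat\beta=\beta^\circ$. ∎

### S.3 Proof of Theorem 2

Write $\eta_{i\ell}=1\{i\notin s_1\cup\dots\cup s_\ell\}$, $\eta_\ell=(\eta_{i\ell})_i$ and $\mathcal F_\ell=\sigma(Z,U,M_\ell)$.

*Proof of (1).* Put $\mu_\ell=\mathrm E(\eta_\ell\mid\mathcal F_\ell)-\mathrm E\eta_\ell$. We first show that

$$\sum_i\mathrm E(f_i^2\mu_{i\ell}^2)\le\Gamma_N(B).\tag{S.5}$$

The argument starts from a standard bound on conditional means of sub-Gaussian vectors, used in a similar way by Barnes et al. (2020). Split $u\in\mathbb R^N$ into its positive and negative parts. The Cauchy–Schwarz inequality, (S.2) and Hoeffding's lemma give

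$$\mathrm E\exp\{u^\top(\eta_\ell-\mathrm E\eta_\ell)\}\le\exp(\|u\|^2/4).$$

Fix $(Z,U)$ and a value of $M_\ell$ with conditional probability $q>0$. By Jensen's inequality, $u^\top\mu_\ell\le\log(1/q)+\|u\|^2/4$. Taking $u=2\mu_\ell$ gives $\|\mu_\ell\|^2\le\log(1/q)$. Thus the variables $\psi_i=\mathrm E(\mu_{i\ell}^2\mid Z,U)$ lie in $[0,1]$ and sum to at most $B\log2$. The function $\psi(z)=N^{-1}\sum_i\mathrm E(\psi_i\mid z_i=z)$ is admissible in the definition of $\Gamma_N(B)$, which proves (S.5).

Now apply Lemma 1 with $T_\ell=s_\ell$, $n=m$ and $r=\rho$, so that $A'=A$ and $d'=d$. The term $R_0$ involves only unread records, so $\mathrm E(R_0\mid Y)=0$.

Both $Y$ and $f_i\xi_{i\ell}$ are determined by $\mathcal F_{\ell-1}$ and $(s_\ell,\dots,s_m)$. These subsamples are independent of $(Z,U,s_1,\dots,s_{\ell-1})$. In $\mathrm E(R_\ell\mid Y)$, we may therefore replace $\Lambda_{i,\ell-1}-1$ by its conditional mean given $\mathcal F_{\ell-1}$. Consequently,

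$$\mathrm E(S\mid Y)=\mathrm E\Big(\frac Ad+\frac{1-\rho}{d}R\,\Big|\,Y\Big),\qquad R=\sum_{\ell=2}^m(1-\rho)^{1-\ell}\sum_if_i\mu_{i,\ell-1}\xi_{i\ell}.$$

Given $(Z,U)$, the terms of $R$ are martingale differences in $\ell$. The vector $(\xi_{i\ell})_i$ has covariance matrix

$$\frac{\rho N}{(1-\rho)(N-1)}\big(I-N^{-1}\mathbf 1\mathbf 1^\top\big).$$

Since $A=aS+(1-\rho)\sum_{\ell,i}f_i\xi_{i\ell}$, the quantity $\mathrm E(AR\mid Z,U)$ is a linear combination of the $\mathrm E(\mu_{i,\ell-1}\mid Z,U)$, all of which vanish. Thus $A$ and $R$ are orthogonal. Jensen's inequality, (S.1) and (S.5) now give

$$J(Y)\le N_*\sigma^2+\frac{(1-\rho)^2}{d^2}\mathrm ER^2\le N_*\sigma^2+\frac a{d^2}\,\frac{N-k}{N-1}\,(1-\rho)^{-2m}\,\Gamma_N(B).$$

Finally, $d\ge\max(1,a)$, and $(1-\rho)^{-2m}\le16^a\le e^{3a}$ for $\rho\le1/2$. ∎

*Proof of (2).* We apply the signed counters of Alon et al. (1999) and Charikar et al. (2002) to the records with large scores.

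Fix an integer $b$ with $12\log N\le b\le N$. Let $\psi$ be a threshold function of $f^2$, fractional at the threshold, with $\mathrm E\psi=b/N$. Then $N\mathrm E(f^2\psi)=\Gamma_N(b)$, which we denote by $\Gamma$. Let the seed supply independent uniform variables $U_i$ and uniform signs $\varepsilon_i$, and put $I_i=1\{U_i\le\psi(z_i)\}$.

Partition the labels into $b$ cells of size at most $\lceil N/b\rceil$. Let $c_i'$ and $c_i''$ count the appearances of $i$ in the first $\lfloor m/2\rfloor$ subsamples and in the remaining ones. Their means $a'$ and $a''$ tend to $\alpha/2$. During the first half, the rule builds a counter for each cell $\mathcal C$. During the second half, it accumulates $W$, where

$$X_{\mathcal C}=\sum_{i\in\mathcal C}\varepsilon_iI_ic_i',\qquad W=\sum_{\mathcal C}X_{\mathcal C}\sum_{j\in\mathcal C}\varepsilon_jI_jf_jc_j''.$$

Averaging $W$ over the signs leaves $W_0=\sum_iI_if_ic_i'c_i''$. Since $\mathrm E(c_1c_1'c_1'')=a'a''(d+1-\rho)$,

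$$\mathrm E\{(S-A/d)W\}=\Gamma\,\mathrm E\{(1-c_1/d)c_1'c_1''\}=-\tau\Gamma,\qquad\tau=a'a''(1-\rho)/d.$$

Distinct terms of $W_0$ have covariance $(\mathrm EI_1f_1)^2\,\mathrm{Cov}(c_i'c_i'',c_j'c_j'')\le0$, by (S.2). Hence $\mathrm{Var}(W_0)\le(ad)^2\Gamma$. At most $N^2/b$ ordered pairs $i\ne j$ share a cell, so orthogonality of the sign products gives

$$\mathrm E(W-W_0)^2\le2\,\frac{N^2}b\cdot\frac bN\cdot\frac\Gamma N\,(ad)^2=2(ad)^2\Gamma.$$

Put $\theta=\tau/(3a^2d^2)$ and $F^*=A/d-\theta(W-\mathrm EW)$. The preceding bounds and (S.1) yield

$$\mathrm E(S-F^*)^2\le(N-N_*)\sigma^2-\theta\tau\Gamma,\qquad\theta\tau\to\frac{\alpha^2}{48(1+\alpha)^4}.\tag{S.6}$$

It remains to count bits. Written in unary with signs and separators, the counters need at most $2b+\nu$ bits, where $\nu=\sum_iI_ic_i'$. By (S.2), $\mathrm Ee^\nu\le\{1+(b/N)e^{2a}\}^N$. Hence $\mathrm P(\nu>C_1b)\le e^{-b}$ for a constant $C_1=C_1(\alpha)$.

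Let the rule stop, and report $F=0$, if the running value of $\nu$ exceeds $C_1b$ or if it meets a record with $|f_i|>N^4$. This has probability $O(N^{-12})$. Otherwise it accumulates $A$ and $W$ with increments rounded to multiples of $N^{-3}$, and reports the resulting approximation $F$ to $F^*$. The two sums take $O(\log N)$ bits, so the rule uses at most $C_2b$ bits, with $C_2=C_2(\alpha)\ge1$.

Since $|W|\le mk\sum_jc_j|f_j|$, we have $\|F^*\|_{L^4}=O(N^2)$. Hölder's inequality then gives $\|F-F^*\|_{L^2}=O(1/N)$. By (S.6),

$$J(Y)\ge N\sigma^2-\mathrm E(S-F)^2\ge N_*\sigma^2+\theta\tau\Gamma-O(N^{-1/2}).$$

The remainder is negligible, because $\Gamma\ge b\sigma^2$. Take $b=\lfloor B/C_2\rfloor$ and use $\Gamma_N(b)\ge(b/B)\Gamma_N(B)$, which follows by rescaling $\psi$. ∎

### S.4 Proof of Theorem 3

Let $S^\circ=\sum_if_i(1-\eta_{im})$ be the score of the distinct records read. For every rule, $\mathrm E(S\mid Y)=\mathrm E(S^\circ\mid Y)$. Therefore

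$$J(Y)=N\{1-(1-\rho)^m\}\sigma^2-\mathrm E\,\mathrm{Var}(S^\circ\mid Y).\tag{S.7}$$

*Sufficiency.* Fix a small $\epsilon>0$ and put $N'=\lfloor(1-\epsilon)N\rfloor$. Choose a centered, finitely valued $f^\circ$ with $\mathrm E(f-f^\circ)^2\le\epsilon$. Read each subsample in order of its labels. Accept every label $i\le N'$ at its first appearance, until $\lfloor(1-e^{-\alpha})N'\rfloor$ labels have been accepted. Store the accepted set $\mathcal A$ and the frequency of each value of $f^\circ$ on it.

There are at most $2^{N'b^*(\alpha)}$ possible sets. For $\alpha\le\log2$ this is the entropy bound on binomial sums, and for larger $\alpha$ it is trivial. The frequencies need $O(\log N)$ bits, so the rule eventually fits in $B$ bits.

The set $\mathcal A$ is independent of $Z$. By (S.2), the number of distinct labels read below $N'$ has variance at most $N$. Thus $\mathrm E|\mathcal A|/N\to(1-\epsilon)(1-e^{-\alpha})$. With $F=\sum_{i\in\mathcal A}f^\circ(z_i)$,

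$$J(Y)\ge2\mathrm E(SF)-\mathrm EF^2\ge\mathrm E|\mathcal A|\,(\sigma^2-\epsilon).$$

Let $N\to\infty$ and then $\epsilon\to0$. The matching upper bound is (S.7).

*Necessity.* Suppose that $J(Y)/N\to(1-e^{-\alpha})\sigma^2$ along a subsequence. By (S.7), $\mathrm E\,\mathrm{Var}(S^\circ\mid Y)=o(N)$. Fix $t\in(0,\alpha)$, and put

$$\ell=\lfloor t/\rho\rfloor,\qquad\zeta_i=1\{i\notin s_{\ell+1}\cup\dots\cup s_m\},\qquad\Sigma=\mathrm{Cov}(\eta_\ell\mid\mathcal F_\ell).$$

Then $S^\circ=\sum_if_i(1-\eta_{i\ell}\zeta_i)$. The output is determined by $\mathcal F_\ell$ and the later subsamples, which are independent of the past. Conditioning on these variables gives

$$\mathrm E\,\mathrm{Var}(S^\circ\mid Y)\ge\sum_{i,j}\mathrm E(\zeta_i\zeta_j)\,\mathrm E(f_if_j\Sigma_{ij}).$$

By symmetry and (S.2), $\mathrm E\zeta\zeta^\top=(\pi-\pi')I+\pi'\mathbf 1\mathbf 1^\top$, where $\pi=(1-\rho)^{m-\ell}$ and $0\le\pi'\le\pi^2$. The matrix $(f_if_j\Sigma_{ij})$ is positive semidefinite. The last display is therefore at least $\pi(1-\pi)\sum_i\mathrm E(f_i^2\Sigma_{ii})$.

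Since $\pi\to e^{t-\alpha}\in(0,1)$, we obtain $\sum_i\mathrm E(f_i^2\Sigma_{ii})=o(N)$. For every $\delta>0$, it follows that

$$N^{-1}\sum_i\mathrm E\Sigma_{ii}\le o(1)+\mathrm P(|f|<\delta).$$

As $f$ has no atom at zero, the left side tends to zero.

Write $\mathrm{Ent}$ for Shannon entropy in bits. Subadditivity and the inequality $\mathrm H_2(q)\le2\{q(1-q)\}^{1/2}$ give

$$\mathrm{Ent}(\eta_\ell\mid\mathcal F_\ell)\le2\sum_i\mathrm E\,\Sigma_{ii}^{1/2}=o(N).$$

On the other hand, $\eta_\ell$ is uniform given its sum, and $N^{-1}\sum_i\eta_{i\ell}\to e^{-t}$ in probability. Stirling's formula gives $\mathrm{Ent}(\eta_\ell)\ge N\mathrm H_2(e^{-t})-o(N)$. Since $\eta_\ell$ is independent of $(Z,U)$ and $M_\ell$ has at most $2^B$ values,

$$B\ge\mathrm{Ent}(\eta_\ell)-\mathrm{Ent}(\eta_\ell\mid\mathcal F_\ell)\ge N\mathrm H_2(e^{-t})-o(N).$$

Hence $b\ge\sup_{0<t<\alpha}\mathrm H_2(e^{-t})=b^*(\alpha)$. ∎
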